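# Haystacks, Best Arms, and Regret for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit problems whose payoff function belongs to a known class $\mathcal F$, which may be infinite and non-convex. Call a set of actions a *haystack* if knowing $\mathcal F$ saves little over searching the set exhaustively. On a fixed set of $K$ actions, we show that the query complexity of maximization is within a factor $50\ln K$ of the size of the largest haystack.

Our main result concerns Gaussian payoffs and the worst case over menus of at most $K$ available actions. There the minimax regret is $\sup_\Delta\min\{\Delta T,H_K(\Delta)/\Delta\}$, up to an additive $\sqrt T$ and factors polylogarithmic in $KT$, where $H_K(\Delta)$ is the size of the largest haystack at scale $\Delta$. No cardinality or covering number of $\mathcal F$ appears.

In this worst-case-menu setting, it follows that the complexity of best-arm identification determines the regret to the same precision. We also show that an explicit combinatorial parameter determines $H_K$ up to roughly a square, and that at small fixed accuracy the complexity of identification is bounded, logarithmic or linear in $K$.

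## 1 Introduction

A multi-armed bandit (MAB) problem with many actions is tractable only if the payoffs of some actions say something about the others. Amin, Kearns and Syed (2011) asked which classes $\mathcal F$ of payoff functions have this property. Their haystack dimension determines the number of queries needed to maximize an unknown member of a finite class, up to a factor of $\log|\mathcal F|$.

Two ideas underlie their work. One is that a hard problem is hard because it hides a needle in a haystack. The other is that a bandit problem is essentially a maximization problem. The factor $\log|\mathcal F|$ keeps both from being general theorems. It can be as large as the number of actions, and the haystack dimension can be constant for a class that requires nearly exhaustive search (Example 1). A gap of the same kind remains in the later theory of the decision-estimation coefficient.

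We prove versions of both ideas with no dependence on $|\mathcal F|$. Our model is the theory of VC dimension. A shattered set is a set on which the class is of no help, and the size of the largest such set controls the class everywhere. We likewise measure the largest set of *actions* on which $\mathcal F$ is of almost no help in finding the best one.

Our first result concerns maximization on a fixed finite action set $\mathcal X$, with or without noise. The size of the largest haystack determines the query complexity up to a factor of $50\ln|\mathcal X|$ (Theorem 1).

Our main result concerns regret. The algorithm is handed a finite *menu* of available actions and must do well whatever the menu is, as is customary for linear bandits. For Gaussian noise, let $H_K(\Delta)$ be the size of the largest set of at most $K$ actions on which finding a needle of height about $\Delta$ costs a constant fraction of exhaustive search. Theorems 4 and 5 show that, for every class, the minimax regret over menus of at most $K$ actions satisfies

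$$\Omega(\Gamma)\le R_K(T)\le O\big((\Gamma+\sqrt T)\ln^5T\,\ln (KT)\big),\qquad \Gamma=\sup_\Delta\min\Big\{\Delta T,\frac{H_K(\Delta)}{\Delta}\Big\}.$$

Thus at scale $\Delta$ every class behaves like an unstructured bandit with $H_K(\Delta)$ arms. Three further results hold in this setting.

- The complexity of identifying a near-best arm determines the regret to the same precision (Corollary 1), although identification algorithms pay nothing for pulling bad arms.
- $H_K$ lies between an explicit combinatorial parameter and roughly its square, apart from trivial small cases. The square is necessary (Theorem 2 and Example 4).
- At small fixed accuracy, identification takes $O(1)$, $\Theta(\log K)$ or $\Theta(K)$ pulls. No class has an intermediate rate such as $\sqrt K$ (Theorem 6).

The upper bounds rest on a simulation argument. An algorithm that beats exhaustive search on a random list of candidates cannot depend much on any one entry of the list. One real run can therefore stand in for $K$ imagined runs, each with a different action inserted in the list. The actions for which the imagined run would have gone differently are the ones worth pursuing.

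Haystacks are defined through a search problem, so our lower bounds are short and the work lies in the upper bounds. We do not claim computational efficiency.

## 2 Related Work

The eluder dimension (Russo and Van Roy, 2013) gives regret upper bounds that also involve a covering number of $\mathcal F$. The decision-estimation coefficient (Foster et al., 2021, 2023) gives upper and lower bounds separated by an estimation complexity such as $\log|\mathcal F|$. Chen et al. (2024) single out this gap as a main open question, and reduce it to a polynomial for convex model classes.

For general classes, Chen et al. (2024) and Hanneke and Wang (2025) characterize learnability by a fractional covering number, with an exponential gap between the upper and lower bounds. We do not tighten these measures. We use a different one, which loses only logarithmic factors and needs no convexity.

For a fixed action set, Brukhim et al. (2025) show that no dimension of finite character describes bandit learnability. Hanneke and Yang (2023) show that noiseless learnability can be undecidable. Neither obstacle applies here. Theorem 1 concerns finite action sets and uses a quantity that depends on all the actions. Our combinatorial results concern the worst case over menus. Their parameter is a relative of the star number (Hanneke and Yang, 2015; Foster et al., 2020).

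Theorem 1 can be viewed as hardness condensation in the number of candidate answers. Göös et al. (2024) study condensation in the number of variables.

We borrow several tools. Lemma 1 is a form of the distributional stability lemma of Drucker (2015), and our random masks resemble those of Steinke and Zakynthinou (2020). Multiplicative reweighting goes back to Littlestone and Warmuth (1994) and Clarkson (1995). The leave-one-out count in Theorem 2 follows Gärtner and Welzl (2001) and Kane et al. (2017).

## 3 Maximization (MAX) and Bandits on Menus (MAB)

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$, and let $f^*\in\mathcal F$ be the target. An action $x$ is *$\epsilon$-optimal* in a finite set $A$ if $f^*(x)\ge\max_Af^*-\epsilon$. Algorithms know $\mathcal F$ and may be randomized.

In the *MAX problem*, $\mathcal X$ is finite with $K=|\mathcal X|\ge2$, and $\epsilon\ge0$ is fixed. A query at $x$ returns $f^*(x)$, or more generally an independent sample from a distribution determined by $f^*$ and $x$. Let $Q(\mathcal F)$ be the least $q$ such that some algorithm with $q$ queries includes an $\epsilon$-optimal action among them with probability at least $0.9$, for every target. Set $Q(\emptyset)=0$. By Markov's inequality and restarting, $Q$ is within a constant factor of the expected hitting time used by Amin et al. (2011).

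In the *MAB problem*, $\mathcal X$ is arbitrary. The algorithm is given a finite menu $A\subseteq\mathcal X$ and may pull only arms in $A$. A pull of $x$ returns an independent $N(f^*(x),1)$ sample and incurs regret $\max_Af^*-f^*(x)$. Define

$$R_K(T)=\sup_{|A|\le K}\ \inf_{\text{algorithms}}\ \sup_{f^*\in\mathcal F}\ E\sum_{s=1}^T\big(\max_Af^*-f^*(x_s)\big).$$

Let $N_K(\epsilon)$ be the least number of pulls that suffices, on every menu of at most $K$ arms and for every target, to output an $\epsilon$-optimal arm with probability at least $0.9$.

Our MAB theorems use only three facts about the noise. The payoff law is determined by its mean, it is sub-Gaussian, and the KL divergence between means $u$ and $v$ is at most $(u-v)^2/2$. These facts also hold for payoffs in $\{-2,2\}$, to which any payoff in $[-2,2]$ can be randomly rounded. So the theorems also cover worst-case payoff distributions supported in $[-2,2]$.

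We write TV for total variation distance, and $C$ for sufficiently large absolute constants.

## 4 Haystack Numbers

Suppose that in the MAX problem we are promised that the set $S$ contains a maximizer. This restricts the target to

$$\mathcal F_S=\{f\in\mathcal F: S\text{ contains a maximizer of }f\}.$$

Exhaustive search gives $Q(\mathcal F_S)\le|S|$. A haystack is a set on which one cannot do much better, even with queries outside $S$.

**Definition 1.** A set $S\subseteq\mathcal X$ is a *MAX haystack* if $Q(\mathcal F_S)>|S|/(50\ln K)$. Let $H_{\max}(\mathcal F)$ be the largest size of a MAX haystack.

Any single maximizer forms a MAX haystack, so $H_{\max}\ge1$.

For regret we must also track the height of the needle. For $\Delta\in(0,1]$, say that $f$ has a *$\Delta$-needle* at $x\in S$ if

$$\Delta\le f(x)-f(x')\le14\Delta\quad\text{for all }x'\in S\setminus\{x\}.$$

Without structure, finding such a needle takes order $|S|/\Delta^2$ pulls. Fix $c=10^{-8}$.

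**Definition 2.** A finite nonempty set $S$ is a *$\Delta$-haystack* if no algorithm that makes at most $c|S|/\Delta^2$ pulls, all in $S$, outputs the needle with probability at least $0.9$ for every $f\in\mathcal F$ with a $\Delta$-needle in $S$. Let $H_K(\Delta)$ be the largest size of a $\Delta$-haystack with at most $K$ arms, or $0$ if there is none. Let

$$\Gamma_K(T)=\sup_{0<\Delta\le1}\min\{\Delta T,\ H_K(\Delta)/\Delta\}.$$

An upper bound on $H_K(\Delta)$ is a weak assumption. It promises only a constant-factor saving over exhaustive search, and only for targets with a single needle.

## 5 Examples of Haystack Numbers

The haystack dimension of Amin et al. is at most $1/\theta$ if every subclass has a query that maximizes or eliminates a $\theta$ fraction of it, whatever the response. The first example shows that this can miss the difficulty of a problem entirely.

Let $p\ge5$ be prime, $\mathcal X=\mathbb Z_p$, $r=(p-1)/2$ and $\epsilon<1/2$. For each polynomial $P$ over $\mathbb Z_p$ of degree at most $r$, let $a$ be its coefficient of $x^r$. Set $f_P(a)=1$, and $f_P(x)=P(x)/(2p)$ for $x\ne a$.

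**Example 1.** *This class has haystack dimension at most $10$, but with exact responses $H_{\max}\ge Q>(p-1)/2$.*

*Proof.* Distinct functions agree on at most $r+1\le0.6p$ actions. So in any subclass with at least two members, some query separates two independent uniform members with probability at least $0.2$. No response to that query retains more than a $\sqrt{0.8}<0.9$ fraction.

On the other hand, the values of a uniform $P$ at any $r$ points are independent of $a$. Hence $r$ queries hit $a$ with probability at most $r/p<1/2$. Theorem 1 gives $H_{\max}\ge Q$. □

The next two examples show that our regret formula recovers familiar rates.

**Example 2.** *If $\mathcal F$ consists of linear functions on $\mathcal X\subseteq\mathbb R^p$, then $H_K(\Delta)=O(p\ln (2p))$, and so $\Gamma_K(T)=O(\sqrt{pT\ln(2p)})$.*

*Proof.* Take $m$ arms and work in their span. By Kiefer and Wolfowitz (1960), some distribution on them has a second moment matrix $V$ with $x^\top V^{-1}x\le p$ for every arm $x$. If $x'$ is drawn from it and pays $y$, then $x^\top V^{-1}x'y$ has mean $f^*(x)$ and variance at most $2p$. Median-of-means estimates find the needle with $O(p\ln(2m)/\Delta^2)$ pulls. So a haystack has $m=O(p\ln(2m))$. □

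**Example 3.** *For the functions on $[0,1]^p$ that are $1$-Lipschitz in the sup norm, with $p$ fixed, $K\ge3$ and $\Delta\le1/2$,*

$$\min\{K,\Delta^{-p}\}\le H_K(\Delta)\le O(\Delta^{-p}\ln(2/\Delta)).$$

*Proof.* An arm that can be a needle is at distance at least $\Delta$ from the other arms in the set. There are $O(\Delta^{-p})$ such arms, and it suffices to test them. For the lower bound, apply Theorem 2 to tent functions of height $\Delta$ on a grid of spacing $\Delta$. □

For $K\ge T$ this gives the regret exponent $(p+1)/(p+2)$ of Kleinberg et al. (2008), with no loss from the large covering numbers of the class.

## 6 MAX Query Complexity Bounds

**Theorem 1.** *For every class $\mathcal F$ on $K\ge2$ actions, with exact or noisy responses,*

$$\frac{H_{\max}(\mathcal F)}{50\ln K}<Q(\mathcal F)\le H_{\max}(\mathcal F).$$

The proof uses the fact that a short output cannot depend much on each of many independent inputs.

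**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent, and let $Z$ be a randomized function of them with values in a finite set $\mathcal Z$. Then*

$$\frac1m\sum_{i=1}^mE\,\mathrm{TV}\big(\mathrm{law}(Z\mid\xi_i),\mathrm{law}(Z)\big)\le\sqrt{\frac{\ln|\mathcal Z|}{2m}}.$$

*Proof.* Independence gives $\sum_iI(\xi_i;Z)\le I(\xi_1,\dots,\xi_m;Z)\le\ln|\mathcal Z|$. Apply the inequalities of Pinsker and Jensen. □

*Proof of Theorem 1.* The lower bound follows from $Q(\mathcal F)\ge Q(\mathcal F_S)$. The upper bound is trivial if $H_{\max}=K$.

Otherwise let $m=H_{\max}+1$ and $q=\lfloor m/(50\ln K)\rfloor$. No set of size $m$ is a haystack, and $\mathcal F_S$ grows with $S$. So every $S$ with $|S|\le m$ has a $q$-query algorithm $B_S$ that succeeds with probability at least $0.9$ on $\mathcal F_S$. In particular $q\ge1$.

Our algorithm keeps a weight for each action, initially $1$, and runs for $n=\lceil10\ln K\rceil$ rounds. In each round, let $\pi$ be the normalized weights. Draw $x_1,\dots,x_m$ independently from $\pi$ and run $B_{\{x_1,\dots,x_m\}}$. Let $z\in\mathcal X^q$ be its sequence of queries.

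Think of the responses in this round as read from a table $Y$ that holds $q$ fresh samples for each action. Given $Y$, let $P$ be the law of the query sequence, averaged over the list and the coins of $B$. Let $P^x$ be the same law when $x_1$ is set to $x$. The numbers $P(z)$ and $P^x(z)$ depend only on the entries of $Y$ read along $z$, so the algorithm can compute

$$g(x)=\max\{0,\ 1-P^x(z)/P(z)\}.$$

It multiplies the weight of each $x$ by $1+g(x)$.

Given the past and $Y$, the expectation of $g(x)$ is $\mathrm{TV}(P^x,P)$. By Lemma 1 and the symmetry of the list,

$$E\sum_x\pi(x)g(x)\le\sqrt{\frac{q\ln K}{2m}}\le0.1 .$$

Let $x^*$ maximize $f^*$, and index the rounds by $s$. The final weight of $x^*$ is at most the total weight. Since $g\ln2\le\ln(1+g)\le g$ on $[0,1]$,

$$\ln2\sum_sg_s(x^*)\le\ln K+\sum_s\sum_x\pi_s(x)g_s(x).$$

The right side has expectation at most $0.2n$. So $E\,g_s(x^*)\le0.3$ for some $s$.

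A query sequence drawn from $P^{x^*}$ contains an $\epsilon$-optimal action with probability at least $0.9$, on average over $Y$. Hence the real run in round $s$ contains one with probability at least $0.6$. Three independent repetitions raise this above $0.9$. They use $3nq<m$ queries, so $Q\le m-1$. □

## 7 Relationship to Combinatorial Dimensions

We now turn to menus, and first relate $H_K$ to a quantity that can be read off the values of the functions.

**Definition 3.** A *$(\Delta,\eta)$-pattern* of size $k$ consists of distinct arms $x_1,\dots,x_k$ and functions $f_1,\dots,f_k\in\mathcal F$ such that

- each $f_j$ has a $\Delta$-needle at $x_j$ in $\{x_1,\dots,x_k\}$, and
- $|f_j(x_i)-f_{j'}(x_i)|\le\eta$ whenever $i\notin\{j,j'\}$.

Let $h_K(\Delta)$ be the largest $k\le K$ for which there is a $(\Delta,\Delta/\sqrt k)$-pattern of size $k$.

Any nonempty subcollection of a $(\Delta,\eta)$-pattern is again one. The main difference from the star number is that the exceptional arm of $f_j$ must be its best arm.

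**Theorem 2.** *Let $h=h_K(\Delta)$. Then $H_K(\Delta)=O(h^2\ln^2(2h))$, and if $h\ge3$ then $H_K(\Delta)\ge h$.*

*Proof.* For the lower bound, take a pattern of size $h$ with $\eta=\Delta/\sqrt h$. Define $g(x_i)=f_j(x_i)$ for an arbitrary $j\ne i$. Then $|f_j-g|\le\eta$ away from $x_j$. Comparing through a third arm gives $|f_j(x_j)-g(x_j)|\le14\Delta+\eta+13\Delta\le28\Delta$.

Consider an algorithm with at most $n\le ch/\Delta^2$ pulls. The KL divergence of its run under $g$ relative to its run under $f_j$, averaged over $j$, is at most

$$\frac n2\Big(\eta^2+\frac{784\Delta^2}h\Big)\le393c.$$

By Pinsker's inequality, its average success probability is at most $1/3+0.01$. So these arms form a haystack.

For the upper bound we may assume $h<K$. Let $k=h+1$ and $\eta=\Delta/\sqrt k$, so that every $(\Delta,\eta)$-pattern has size less than $k$. Let $A$ have $m$ arms, where $m\ge Ck^2L^2$ and $L=\ln(2m)$. We find the needle in $A$ as follows, with a constant $C_1$ to be chosen.

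1. Choose a uniform subset $S$ of $s=\lceil C_1kL\rceil$ arms. Estimate each to within $\eta/4$, with total failure probability at most $0.01$.
2. Keep $x\notin S$ if some $f\in\mathcal F$ with a $\Delta$-needle at $x$ in $A$ is within $\eta/4$ of the estimates on $S$. Give up if more than $100mk/s$ arms are kept.
3. Estimate the kept arms and the arms of $S$ to within $\Delta/3$, again with failure probability at most $0.01$. Output the best.

Call $x$ *plausible for $S$* if some $f\in\mathcal F$ with a $\Delta$-needle at $x$ in $A$ is within $\eta/2$ of $f^*$ on $S$. If the estimates are accurate, every kept arm is plausible, and the true needle is kept or lies in $S$.

In any set $V\subseteq A$, the arms $x\in V$ that are plausible for $V\setminus\{x\}$ form a $(\Delta,\eta)$-pattern. So there are fewer than $k$ of them. Taking $V$ uniform of size $s+1$ shows that the expected number of plausible arms outside $S$ is at most $mk/s$. By Markov's inequality, the algorithm succeeds with probability at least $0.97$.

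It makes $O\big((C_1k^2L^2+m/C_1)/\Delta^2\big)$ pulls. Choosing first $C_1$ and then $C$ large makes this at most $cm/\Delta^2$. So every haystack has $m<Ck^2\ln^2(2m)$, which gives the bound. □

The square cannot be removed, which is why our regret bounds are stated in terms of $H_K$.

**Example 4.** *For every large integer $s$ there is a finite class on $K=100s^2$ arms with $h_K(1/2)<5s$ and $H_K(1/2)=K$.*

*Proof.* Let $\eta=s^{-1/2}$ and $R=16^s$. For each arm $a$ and each $r\le R$, draw $g_{a,r}$ independently and uniformly from $\{0,\eta\}^{\mathcal X}$. Let $f_{a,r}$ equal $g_{a,r}$, except that $f_{a,r}(a)=1$.

If $h_K(1/2)\ge k=5s$, there is a pattern of size $k$ whose needles have value $1$ and whose other values agree exactly. This has probability at most $(KR)^k2^{-k(k-2)}$, which tends to $0$.

Let $n=s^2$. A *record* lists the payoffs seen at each arm, with at most $n$ pulls in total. Let $L_g$ be its likelihood ratio under $g$ against the zero function. Let $\bar L=E_gL_g$ for uniform $g\in\{0,\eta\}^{\mathcal X}$, and let $L_a$ be the average of $L_{g_{a,r}}$ over $r$. Let $\nu$ denote probability when the payoffs come from a uniform $g$.

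Put $B=10^4e^s$. Call a record *typical* if $E_g[L_g\mathbf 1\{L_g\le B\bar L\}]\ge0.9\bar L$. Call it *bad* if it is typical and $L_a<0.8\bar L$ for some $a$. By Hoeffding's inequality, a fixed record is bad with probability at most $Ke^{-0.02R/B^2}$ over the choice of the class.

There are at most $(n+1)^K$ vectors of pull counts, and $(n+1)^KKe^{-0.02R/B^2}\to0$. So we can fix a class with $h_K(1/2)<5s$ for which the $\nu$-probabilities of a bad record, summed over all count vectors, total at most $0.01$.

Now take any algorithm with at most $n$ pulls. Under $\nu$, its record is bad with probability at most $0.01$. Also $\nu(\bar L<0.01)\le0.01$. The mean of $L_g$ under $g$ is at most $e^{n\eta^2}=e^s$, so $\nu(L_g>100e^s)\le0.01$. Hence $\nu(L_g>B\bar L)\le0.02$. Markov's inequality, applied to the posterior probability of this event, shows that the record is typical with probability at least $0.8$.

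Some arm $a$ is pulled or output with $\nu$-probability at most $(n+1)/K\le0.02$. On records that avoid $a$, the functions $f_{a,r}$ and $g_{a,r}$ have the same likelihood. So under $f_{a,r}$ with $r$ uniform, the algorithm fails with probability at least $0.8(0.8-0.03)>0.1$. Since $n\ge4cK$, the whole action set is a haystack. □

## 8 Functional MAB Regret Upper Bound

Fix a menu $A$ with $|A|\le K$, and an accuracy $\epsilon=2^{-J}\le1/16$. A *scale* is one of $1/2,1/4,\dots,\epsilon$. Put $d(\Delta)=1+H_K(\Delta)$ and

$$D=\max_\Delta\frac{d(\Delta)}{\Delta^2},\qquad G=\max_\Delta\frac{d(\Delta)}{\Delta},\qquad\ell=\ln D,$$

with maxima over scales. Note that $\epsilon^{-2}\le D\le G/\epsilon$, that $J\le\ell$, and that $\ln(2d(\Delta))\le\ell$.

**Theorem 3.** *Some algorithm makes $O(D\ell^5\ln(KD))$ pulls, incurs expected regret $O(G\ell^5\ln(KD))$ on those pulls, and outputs a $16\epsilon$-optimal arm of $A$ with probability at least $1-\epsilon$.*

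The argument of Section 6 falls short here for two reasons. It needs a list longer than the number of pulls, and it may pull very bad arms often. We can afford to screen a list for bad arms only if it is shorter by a factor of about $\Delta^2$. Lemma 2 makes the simulation work for such short lists. Lemma 3 combines it with screening, and Lemma 4 reweights the arms.

For each scale let $m=m(\Delta)=\lceil Cd(\Delta)\ln(2d(\Delta))\rceil\ge10^4$. Every nonempty $S\subseteq A$ with $|S|\le m$ has an algorithm $B_S$ that makes at most $cm/\Delta^2$ pulls in $S$ and outputs an arm of $S$. This output is the $\Delta$-needle, if there is one, with probability at least $0.9$. For $|S|>H_K(\Delta)$ this is Definition 2. For smaller $S$, pull each arm $O(\ln(2|S|)/\Delta^2)$ times.

Given a level $t\in[0,1]$ and a scale $\Delta$, call an arm *hay* if $t-6\Delta\le f^*(x)\le t-\Delta$, and *high* if $t\le f^*(x)\le t+8\Delta$.

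**Lemma 2 (Scoring).** *There is a procedure that takes $t$, $\Delta$ and a list of $m-1$ arms of $A$, with repetitions allowed. It makes $O(m/\Delta^2)$ pulls of listed arms and gives every $x\in A$ a score $\varphi(x)\in[0,1]$, such that:*

*(i) if all listed arms are hay and $x$ is high, then $E\varphi(x)\le1/3$;*

*(ii) if $x$ and the listed arms are drawn independently from one distribution on hay, then $E\varphi(x)\ge0.9$.*

*Proof.* Let $b=\lceil10^{-4}/\Delta^2\rceil$. A *configuration* is a list $x_1,\dots,x_m$ together with a table that has one infinite row of payoffs for each position.

Given a configuration and a mask $\sigma\in\{0,1\}^m$, run $B_S$ on $S=\{x_i:\sigma_i=1\}$. Represent each arm of $S$ by its first position with $\sigma_i=1$, and answer its pulls from that row. Let $n_i$ be the number of entries read in row $i$. Let $o$ be the position of the output, or $0$ if $S$ is empty. The *summary* of the run is

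$$z=(z_1,\dots,z_m,o),\qquad z_i=\lfloor n_i/b\rfloor.$$

Since $\sum_iz_i\le k=\lfloor10^{-4}m\rfloor$, the set $\mathcal Z$ of possible summaries satisfies

$$\ln|\mathcal Z|\le\ln\binom{m+k}{k}+\ln(m+1)\le0.0021\,m.$$

For a fixed configuration, let $P_u^0$ and $P_u^1$ be the laws of the summary when $\sigma$ is uniform subject to $\sigma_u=0$ and $\sigma_u=1$, respectively. They have three properties.

- (a) The probability of $z$ depends only on the first $b(z_i+1)-1$ entries of each row $i$, since a run with summary $z$ reads no others.
- (b) $P_u^0$ does not depend on $x_u$ or on row $u$. It is supported on summaries with $z_u=0$ and $o\ne u$.
- (c) $\frac1m\sum_u\mathrm{TV}(P_u^0,P_u^1)\le\sqrt{2\ln|\mathcal Z|/m}\le0.07$, by Lemma 1 applied to the bits of $\sigma$.

The procedure picks $u$ uniformly and places the given list in the other positions. It draws $\sigma$ uniformly subject to $\sigma_u=0$ and runs $B_S$ with real pulls, obtaining a summary $z$. With further real pulls it extends each row $i\ne u$ to $b(z_i+1)-1$ entries. This takes at most $cm/\Delta^2+bm$ pulls in all.

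It then fills row $u$ with $b-1$ *artificial* payoffs of mean $t$. For each $x\in A$, it sets $x_u=x$ and outputs

$$\varphi(x)=\min\{1,\ P_u^1(z)/P_u^0(z)\}.$$

By (a) and (b), it has all the entries needed to compute this ratio.

Given $u$, the list and the full table, $z$ has law $P_u^0$. So the conditional mean of $\varphi(x)$ is

$$V=\sum_z\min\{P_u^0(z),P_u^1(z)\}=1-\mathrm{TV}(P_u^0,P_u^1).$$

By (a) and (b), $V$ depends on row $u$ only through its first $b-1$ entries. Suppose we replace the artificial row by true payoffs of $x$. By Pinsker's inequality, $EV$ changes by at most $|f^*(x)-t|\sqrt{b-1}/2$. This is at most $0.04$ if $x$ is high, and at most $0.03$ if $x$ is hay. It remains to bound $EV$ when all rows are true.

In case (i), property (b) gives $V\le P_u^1(o\ne u)$. When $\sigma_u=1$, the arm $x$ is a $\Delta$-needle in $S$ and occurs only at position $u$. So $EV\le0.1$.

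In case (ii), the configuration is independent of $u$. So (c) gives $EV\ge0.93$. □

Next we screen the arms. Let $\tau$ be a scale. To *test* $x$ at level $t$ down to $\tau$, take $\Delta=1/2,1/4,\dots,\tau$ in turn. At stage $\Delta$, pull $x$ for $\lceil C\ell/\Delta^2\rceil$ rounds, and stop with *grade* $\Delta$ if the average is at most $t-2\Delta$. The test is *accurate* if each of its averages is within that stage's $\Delta$ of $f^*(x)$. In an accurate test:

- an arm pulled at stage $\Delta$ has $f^*(x)\ge t-6\Delta$;
- an arm with grade $\Delta$ is hay at scale $\Delta$;
- an ungraded arm has $f^*(x)>t-3\tau$;
- an arm with $f^*(x)\ge t$ is ungraded.

Each batch of tests below has size $D^{O(1)}$. We choose $C$ so that all tests in a batch are accurate except with probability $D^{-10}$.

For the next two lemmas, assume that $\max_Af^*\le t+8\tau$, and let $U=\{x\in A:f^*(x)>t-3\tau\}$. The bounds on the number of pulls hold even without this assumption.

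**Lemma 3 (Marking).** *Given a distribution $\pi$ on $A$, some procedure marks a set of arms using $O(D\ell^5)$ pulls and $O(G\ell^5)$ expected regret, such that:*

*(i) each arm with $f^*(x)\ge t$ is marked with probability at most $0.01$;*

*(ii) if $\pi(U)\le0.1$, the expected $\pi$-mass of the marked set is at least $1/2$.*

*Proof.* Let $r=\lceil18\ln(1000J)\rceil$. For each scale $\Delta\ge\tau$, do the following.

1. Draw $20Jr\,m(\Delta)$ arms from $\pi$, and test each at level $t$ down to $\Delta$.
2. If fewer than $r\,m(\Delta)$ receive grade $\Delta$, skip this scale.
3. Otherwise form $r$ lists from the first $r(m(\Delta)-1)$ arms with grade $\Delta$, and apply Lemma 2 to each. Mark every arm whose average score is at least $1/2$.

Scale $\Delta$ uses $O(\ell^4d(\Delta)/\Delta^2)$ pulls. If all tests are accurate, a pull made at stage $\Delta'$ of a test, or in scoring at scale $\Delta'$, has regret at most $14\Delta'$. So scale $\Delta$ contributes regret $O(\ell^4d(\Delta)/\Delta)$. Inaccurate tests add at most $D^{-10}$ times the number of pulls to the expected regret. Summing over scales gives the cost bounds.

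By Hoeffding's inequality, an average of $r$ independent scores deviates from its mean by $1/6$ in a given direction with probability at most $1/(1000J)$. An arm with $f^*(x)\ge t$ is high at every scale $\Delta\geq\tau$. Conditioning on the tests and using Lemma 2(i), it is marked with probability at most $D^{-10}+0.001$. This proves (i).

For (ii), draw $x$ from $\pi$ and test it down to $\tau$. Let $p_\Delta$ be the probability that $x$ receives grade $\Delta$ and is hay at that scale. Let $\rho_\Delta$ be the law of $x$ given this event. The events are disjoint, so $\pi\ge\sum_\Delta p_\Delta\rho_\Delta$. An accurate test grades every arm outside $U$, so $\sum_\Delta p_\Delta\ge0.89$. The scales with $p_\Delta\ge1/(10J)$ therefore carry total mass at least $0.79$.

Fix such a scale. By Chebyshev's inequality and the accuracy bound, with probability at least $0.99$ it is not skipped and all its arms with grade $\Delta$ are hay. This event depends only on which draws receive grade $\Delta$ and which of those are hay. Conditioned on it, the listed arms are independent with law $\rho_\Delta$.

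By Lemma 2(ii) and Markov's inequality, the arms whose conditional expected score is at least $2/3$ have $\rho_\Delta$-mass at least $0.7$. Each is marked with conditional probability at least $0.999$. So the expected marked mass is at least $0.79\cdot0.99\cdot0.7\cdot0.999>1/2$. □

**Lemma 4 (Search).** *Some procedure uses $O(D\ell^5\ln(KD))$ pulls and $O(G\ell^5\ln(KD))$ expected regret, and returns an arm or nothing. With probability at least $1-D^{-2}$, any returned arm has $f^*(x)>t-6\tau$, and an arm is returned if $\max_Af^*\ge t$.*

*Proof.* Give every arm weight $1$. In each of $n=\lceil C\ln(KD)\rceil$ rounds, apply Lemma 3 to the normalized weights $\pi_s$, and halve the weights of the marked arms. Then draw $\lceil C\ell\rceil$ arms from $\bar\pi=\frac1n\sum_s\pi_s$. Test them at level $t-3\tau$ down to $\tau$, and return an ungraded one if there is any.

If the final tests are accurate, their pulls at stage $\Delta$ have regret at most $17\Delta$ each, so the cost bounds follow from Lemma 3. Also, any returned arm then has $f^*(x)>t-6\tau$, and an arm is returned whenever a member of $U$ is drawn.

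Suppose $f^*(x^*)\ge t$ for some $x^*\in A$. Let $y_s$ be the $\pi_s$-mass marked in round $s$, and let $e_s$ indicate that $x^*$ is marked. Comparing the weight of $x^*$ with the total weight gives $2^{-\sum_se_s}\le K\prod_s(1-y_s/2)$. Hence

$$\sum_s(y_s-2e_s)\le2\ln K\le0.1n.$$

Each summand lies in $[-2,1]$. By Lemma 3, its mean given the past is at least $\frac12\mathbf 1\{\pi_s(U)\le0.1\}-0.02$. By the Azuma–Hoeffding inequality, these conditional means sum to at most $0.2n$, except with probability $e^{-n/450}$.

In that case at most $0.44n$ rounds have $\pi_s(U)\le0.1$, so $\bar\pi(U)\ge0.05$. The final sample then misses $U$ with probability at most $e^{-0.05C\ell}$. For large $C$, the failure probabilities sum to at most $D^{-2}$. □

*Proof of Theorem 3.* Maintain an interval $[a,a+w]$ that contains $\max_Af^*$, and an incumbent arm of value at least $a$. Start with $[0,1]$ and any arm.

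While $w\ge16\epsilon$, let $\tau$ be the scale in $(w/32,w/16]$, and let $t=a+3w/4$. Then $\max_Af^*\le t+8\tau$, so Lemma 4 applies. If it returns an arm, make that arm the incumbent and increase $a$ by $w/4$. This is valid because $t-6\tau\ge a+w/4$. If it returns nothing, then $\max_Af^*<t$, and we keep $a$. In both cases replace $w$ by $3w/4$. At the end, output the incumbent.

There are at most $3J$ phases, so all succeed with probability at least $1-3JD^{-2}\ge1-\epsilon$.

To bound the total cost, we look more closely at the count in Lemma 3. Call $O(\ell^4d(\Delta)/\Delta^2)$ the *unit* for scale $\Delta$. Each marking round spends at most $J$ such units, and there are at most $3J$ phases, so a direct sum gives $O(D\ell^6\ln(KD))$ pulls and $O(G\ell^6\ln(KD))$ regret. One factor $\ell$ in the unit comes from the logarithm in $m(\Delta)$, which was needed only for sets with $|S|\le H_K(\Delta)$. For those sets we may instead use median elimination. On $k$ arms with payoffs in $[0,1]$, it outputs an $\alpha$-optimal arm with probability $0.9$ after $O(k/\alpha^2)$ pulls (Even-Dar et al., 2006). We apply it with $\alpha=\Delta/4$ to the indicators that a payoff exceeds $1/2$, whose means increase in $f^*(x)$ with slope at least $1/3$. This finds the needle with $O(|S|/\Delta^2)$ pulls. So we may take $m(\Delta)=\lceil Cd(\Delta)\rceil$, which removes that factor and gives the stated bounds.

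Finally, the pulls made after a failed phase add at most $\epsilon$ times the total number of pulls to the expected regret. This is within the bound because $\epsilon D\le G$. □

**Theorem 4.** *For every class $\mathcal F$ and all $K,T\ge2$,*

$$R_K(T)=O\Big(\big(\Gamma_K(T)+\sqrt T\big)\ln^5T\,\ln(KT)\Big).$$

*Proof.* Let $W=\Gamma_K(T)+\sqrt T$. The claim is trivial if $W>T/32$. Otherwise let $\epsilon$ be the power of two in $(W/T,2W/T]$.

Every scale $\Delta\ge\epsilon$ has $\Delta T>\Gamma_K(T)$, and therefore $H_K(\Delta)/\Delta\le\Gamma_K(T)$. Also $1/\Delta\le\sqrt T$. So $G\le W$ and $D\le T$.

Run the algorithm of Theorem 3 and then pull its output, stopping at time $T$. The first part has expected regret $O(W\ln^5T\ln(KT))$. The second has expected regret at most $17\epsilon T\le34W$. □

## 9 Functional MAB Regret Lower Bound

The lower bound passes through the complexity of identification. Let

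$$\Lambda_K(T)=\sup_{\epsilon>0}\ \epsilon\min\{T,N_K(\epsilon)\}.$$

**Theorem 5.** *For every class, $N_K(\epsilon)\ge cH_K(\Delta)/\Delta^2$ whenever $\epsilon<\Delta$, and*

$$R_K(T)\ge\frac{\Lambda_K(T)}{10}\ge\frac c{20}\,\Gamma_K(T).$$

*Proof.* If $\epsilon<\Delta$, a $\Delta$-needle is the only $\epsilon$-optimal arm. Using a largest haystack as the menu gives the first claim. Taking $\epsilon=\Delta/2$ then gives $\Lambda_K\ge\frac c2\Gamma_K$.

Now fix $\epsilon$ with $n=\min\{T,N_K(\epsilon)\}\ge1$. Take a menu on which $n-1$ pulls do not suffice for identification. Given any MAB algorithm, output the arm it selects in a uniformly random round among the first $n$. This needs at most $n-1$ pulls. So for some target, the output fails to be $\epsilon$-optimal with probability more than $0.1$. The regret on that target is at least $\epsilon n/10$. □

The first claim shows that the number of pulls in Theorem 3 is also optimal, up to logarithmic factors, a constant factor in the accuracy, and an additive $\epsilon^{-2}$. Combining Theorems 4 and 5 gives a statement that does not mention haystacks.

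**Corollary 1.** *For every class, in the worst case over menus of at most $K$ arms,*

$$\frac{\Lambda_K(T)}{10}\le R_K(T)\le O\Big(\big(\Lambda_K(T)+\sqrt T\big)\ln^5T\,\ln(KT)\Big).$$

For instance, suppose that $d/\epsilon^p$ pulls suffice to identify an $\epsilon$-optimal arm on every menu, for all $\epsilon$, where $d\ge1$ and $p\ge2$. Then the regret is at most $d^{1/p}T^{1-1/p}$ times the logarithmic factors above. The proof uses the identification guarantee on submenus, because this is what lets the algorithm avoid arms that are informative but expensive.

## 10 Infinite Action Sets

When $\mathcal X$ is infinite, menus can be arbitrarily large. We can now list the ways in which the complexity can grow with their size.

**Theorem 6.** *Every class satisfies exactly one of the following as $K\to\infty$, with constants that depend on $\mathcal F$ and $\epsilon$.*

*(a) $N_K(\epsilon)=O(1)$ for every $\epsilon>0$.*

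*(b) $N_K(\epsilon)=\Theta(\log K)$ for every sufficiently small $\epsilon>0$.*

*(c) $N_K(\epsilon)=\Theta(K)$ for every sufficiently small $\epsilon>0$.*

*Case (c) holds if and only if $\sup_Kh_K(\Delta)=\infty$ for some $\Delta$.*

*Proof.* Suppose $h_K(\Delta)$ is unbounded for some $\Delta$. Passing to subpatterns gives $h_K(\Delta)=K$ for all $K$. Theorems 2 and 5 then give $N_K(\epsilon)=\Omega(K)$ for $\epsilon<\Delta$. Median elimination gives $N_K(\epsilon)=O(K)$.

Otherwise, Theorem 2 bounds each $H_K(\Delta)$ independently of $K$, and Theorem 3 gives $N_K(\epsilon)=O(\log K)$ for every $\epsilon$. Let $M(\epsilon)$ be the supremum of the $k$ for which there are arms $x_1,\dots,x_k$ and functions $f_1,\dots,f_k\in\mathcal F$ with

$$f_j(x_j)>f_j(x_i)+\epsilon\quad\text{for all }i\ne j.$$

Suppose $M(\epsilon_0)=\infty$ for some $\epsilon_0$. Use $K$ such arms as the menu, and draw the target uniformly from the $f_j$. For $\epsilon\le\epsilon_0$, a successful algorithm must identify $j$, and each pull carries at most half a nat of information. Fano's inequality gives $N_K(\epsilon)=\Omega(\log K)$, which is case (b).

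Finally, suppose $M(\epsilon)$ is always finite, and let $k=M(\epsilon)+1$. We claim that every menu has a distribution that gives mass at least $1/k^2$ to the $\epsilon$-optimal arms of every $f\in\mathcal F$.

If not, apply the minimax theorem to the finitely many possible sets of $\epsilon$-optimal arms. It gives a prior on $\mathcal F$ under which each arm is $\epsilon$-optimal with probability less than $1/k^2$. Draw $f_1,\dots,f_k$ independently from this prior, with maximizers $x_1,\dots,x_k$ in the menu. By a union bound, with positive probability no $x_i$ is $\epsilon$-optimal for any $f_j$ with $j\ne i$. This contradicts the definition of $M(\epsilon)$.

So it suffices to sample $5k^2$ arms and estimate each. This finds a $2\epsilon$-optimal arm with a number of pulls independent of $K$, which is case (a). □

All three cases occur. Finite classes are in case (a), and the indicators of points of $\mathbb N$ are in case (c). For case (b), take the functions on $\mathbb N$ that equal $1$ at one point, $0$ to its left and $1/4$ to its right.

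## 11 Computational Complexity

Our algorithms evaluate the probabilities with which the procedures $B_S$ produce a given query sequence or summary. These are averages over exponentially many lists or masks, and we do not know how to compute them efficiently in general. It remains open whether an efficient identification algorithm for all menus yields an efficient algorithm with the regret of Corollary 1.
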